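# On the price of local communication in privacy preserving data release of linear dynamic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear dynamic network can hide its initial state and inputs from a data requester by perturbing its inputs and outputs. Lu and Zhu design such perturbations under all-to-all communication. We determine how much is lost when each agent may use only the signals of agents within $R$ hops. We consider controllable networks whose couplings enter through the input channels and whose outputs are requested agent by agent. The benchmark is the cheapest centralized gain that creates a real zero. On every connected graph, a gain of range $R\ge2$ protects all entries and maintains controllability with a spectral norm at most $(1+o(1))a/(eR)$ above the benchmark. Here $a$ is the coupling strength, and $o(1)$ depends only on $R$. A path network shows that the constant $1/e$ cannot be improved, even by deterministic nonlinear mechanisms with memory. If the cost is the output disutility instead, two hops lose nothing. This last statement fails by an unbounded factor if either structural assumption is dropped, or if the benchmark may use complex zeros.

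## 1 Introduction

Buildings, power grids and other cyber-physical systems report measurements to outside parties, who may use them to reconstruct private states and inputs. Lu and Zhu (2020) proposed to prevent this with a feedback gain $K$ that perturbs inputs and outputs until the private entries become unobservable. They study two costs separately. The $\ell_0$ cost counts sensing and communication. The $\ell_2$ cost measures the size of the perturbation, and their design for it comes from a singular value decomposition. That gain is dense in general, so every agent may need the current state of every other agent. In a large network it is natural to ask how far the $\ell_2$ design can be made local.

Several works impose structure on related perturbation problems. Bianchin et al. (2017) study the smallest change of edge weights that makes a network unobservable. Al Maruf and Roy (2021) block observability by regional feedback. Closest to our problem, John and Katewa (2023) minimize the spectral norm of a perturbation that creates an invariant zero. They compute a global minimum when the free entries form a submatrix, and a local minimum for general patterns. To our knowledge, no bound on the cost of an $R$-hop pattern that is independent of the graph has been given.

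Two standard localization methods do not give such a bound. The first truncates the centralized gain. For linear-quadratic control this can lose exponentially little in $R$ (Shin et al., 2023), but privacy here is an exact rank condition, which truncation destroys. The second cuts an approximate null vector down to a small window. For tridiagonal matrices, Chandler-Wilde et al. (2024) find the optimal penalty of this method, which is asymptotically $\pi/R$ times the size of the off-diagonals. On general graphs, cutting is tied to a geometric condition called property A (Sako, 2014). It fails on expanders, whose Laplacians are singular but bounded below on all vectors of small support.

*Contributions.* We consider controllable networks on a connected graph. We assume that the couplings enter through the input channels and that the request does not mix the outputs of different agents (Assumption 2.1). Let $\gamma^*$ be the infimal cost of an unrestricted gain that creates a real zero, and let $a$ be the coupling strength. Put

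$$\beta_r=\frac{r^r}{(r+1)^{r+1}}\sim\frac1{er}.$$

(1) For every $R\ge2$, gains of range $R$ protect all entries and maintain controllability with $\|K\|\le\gamma^*+a\beta_{R-2}+\epsilon$, for any $\epsilon>0$. They use at most $2N-1$ scalar links among $N$ agents (Theorem 3.1).

(2) There are path networks with $a$ arbitrarily close to $1$ and $\gamma^*$ arbitrarily close to $0$ on which any prescribed gain bound below $\beta_R$ leaves nothing private at range $R$. This holds for all deterministic causal mechanisms, with gain understood as incremental $\ell_2$ gain (Theorem 4.1). Thus the worst-case price of locality is $(1+o(1))a/(eR)$, and the two bounds differ by two hops.

(3) For the output disutility of Lu and Zhu, gains of range two come arbitrarily close to the benchmark (Corollary 3.1). For that cost, no fixed range comes within a bounded factor if either part of Assumption 2.1 is dropped, or if complex zeros are admitted in the benchmark (Theorem 5.1).

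The construction rescales the hidden trajectory by one positive number per agent, and then solves a transportation problem for the gain. The trajectory remains spread over the whole network, so no geometric condition is needed.

**Notations and notions.** $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $M^\dagger$ is the pseudo inverse. Vectors and matrices are partitioned by agent, and $d(i,j)$ is the graph distance. A block matrix has *range* $R$ if its $(i,j)$ block vanishes whenever $d(i,j)>R$. For a function $\phi\ge0$ on the agents, let

$$\phi_r(j)=\max\{\phi(i):d(i,j)\le r\}.$$

We set $\beta_0=1$. Then $\beta_r=\max_{0\le t\le1}t^r(1-t)$, and $1/(e(r+1))<\beta_r<1/(er)$ for $r\ge1$.

## 2 Problem Statement

This section recalls the model of Lu and Zhu (2020) and adds the communication constraint.

### 2.1 Network model

The agents $V=\{1,\dots,N\}$ are the vertices of a connected undirected graph. Agent $i$ has a state $x_i$ of dimension at least one, an input $u_i$ and an output $y_i'$. It adds perturbations $\mu_i^u$ and $\mu_i^y$, so that

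$$\begin{aligned}x_i(k+1)&=\sum\nolimits_jA_{ij}x_j(k)+B_i\big(u_i(k)+\mu_i^u(k)\big),\\ y_i'(k)&=G_i'x_i(k)+H_i'\big(u_i(k)+\mu_i^u(k)\big)+\mu_i^y(k).\end{aligned}\tag{1}$$

The matrix $A$ has range one, and $B,G',H'$ are block diagonal. Throughout, $(A,B)$ is controllable.

Write $w_i=(x_i,u_i)$ and $\mu_i=(\mu_i^u,\mu_i^y)$. A *gain* is a real matrix $K$ that sets $\mu(k)=Kw(k)$. Let $K_{SI}$ be its submatrix from $u$ to $\mu^u$. The perturbed system is controllable whenever $I+K_{SI}$ is invertible (Lu and Zhu, 2020, Corollary 4.1).

### 2.2 Adversary model

The data requester receives $y(k)=\Pi y'(k)$. It knows the system matrices, the request $\Pi$ and the perturbation mechanism. Put $G=\Pi G'$, $H=\Pi H'$ and

$$D(z)=\begin{bmatrix}zI-A&-B\\G&H\end{bmatrix},\qquad F=\begin{bmatrix}-B&0\\H&\Pi\end{bmatrix}.$$

The pencil of the perturbed system is $D(z)+FK$. We say that $K$ *creates a zero* at $z$ if this matrix has a nontrivial kernel.

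**Assumption 2.1.**

(i) For $j\ne i$, the image of $A_{ij}$ lies in that of $B_i$. Thus $A_{ij}=B_iL_{ij}$ with $L_{ij}=B_i^\dagger A_{ij}$.

(ii) The request is block diagonal, $\Pi=\mathrm{diag}(\Pi_i)$.

Part (i) is the usual matching condition. It holds whenever every $B_i$ has full row rank, as in the building model of Lu and Zhu. Part (ii) covers a request for all outputs, but not a request for sums over agents.

### 2.3 Privacy notion

We use Definition 2.1 of Lu and Zhu (2020). A set of target entries of $x(0)$ and $u$ is *protected* if the following holds for every finite horizon, every feasible output sequence and every $c>0$. Two choices of initial state and inputs produce that output and differ by at least $c$ in every target entry, at every time in the case of inputs.

Suppose that $(D(z)+FK)v=0$, where $z\neq0$ is real and $v$ is a real vector without zero entries. Then $w(k)=z^kv$ is a trajectory with zero output. Its multiples can be added to any trajectory, so all entries are protected. This is a case of Lemma 3.1 of Lu and Zhu.

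### 2.4 Price of local communication

The cost of a gain is $\|EK\|$ for a fixed weight $E$. Two weights are of interest.

- $E=I$ gives the $\ell_2$ norm of the whole perturbation.
- $E=[H,\Pi]$ gives the *output disutility* of problem $\mathbb P_2$ of Lu and Zhu. It does not charge for changes to the state equation.

Under Assumption 2.1(ii), both weights are block diagonal, $E=\mathrm{diag}(E_i)$.

Call a real triple $(z,v,\mu)$ *hidden* if $v\ne0$ and $D(z)v+F\mu=0$. The centralized benchmark is

$$\gamma^*=\inf\{\|E\mu\|/\|v\|:(z,v,\mu)\text{ is hidden}\}.\tag{2}$$

The choice $K=\mu v^T/\|v\|^2$ shows that $\gamma^*$ is the infimal cost of a gain that creates a real zero. No range, controllability or target constraint is imposed in (2). In particular, $\gamma^*$ is at most the cost of every gain certified by Lemma 3.1 of Lu and Zhu, since a real null vector yields a real zero. Their Algorithm 1 also works at a real zero. Their rank relaxation admits complex zeros, which we treat in Section 5.

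Let $\gamma_R$ be the infimal cost of a gain of range $R$ that maintains controllability and protects all entries of $x(0)$ and $u$. Our aim is to bound $\gamma_R-\gamma^*$.

Under Assumption 2.1, define for $j\neq i$

$$C_{ij}=\begin{bmatrix}-L_{ij}&0\\H_i'L_{ij}&0\end{bmatrix},\qquad a_{ij}=\|E_iC_{ij}\|,\tag{3}$$

and put $C_{ii}=0$, $a_{ii}=0$. The perturbation $C_{ij}w_j$ cancels the influence of agent $j$ on the state of agent $i$ and leaves the current output unchanged. The *coupling strength* $a$ is the largest row or column sum of $[a_{ij}]$. It does not depend on the internal dynamics $A_{ii}$.

## 3 Local input-output perturbations

In this section we first turn a transport plan into a gain. We then show that a suitable plan exists after the hidden vector is rescaled. Throughout, $E$ is block diagonal unless stated otherwise.

### 3.1 Gains from transport plans

The first lemma is a form of Schur's test.

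**Lemma 3.1.** Let $v_j\ne0$ for all $j$. Let the numbers $\pi_{ij}\ge0$ vanish for $d(i,j)>R$ and satisfy

$$\sum\nolimits_i\pi_{ij}=\|v_j\|^2,\qquad r_i:=\sum\nolimits_j\pi_{ij}>0,\qquad\|E_i\mu_i\|^2\le\gamma^2r_i.$$

Then there is a gain $K$ of range $R$ with $Kv=\mu$ and $\|EK\|\le\gamma$. It has at most $2N-1$ nonzero blocks, each of rank one.

**Proof:** View the support of $\pi$ as a bipartite graph on rows and columns. If it contains a cycle, alternately add and subtract a common amount along the cycle until an entry vanishes. This preserves all row and column sums. We may therefore assume that the support is a forest, with at most $2N-1$ edges. Set

$$K_{ij}=\frac{\pi_{ij}}{r_i}\,\frac{\mu_iv_j^T}{\|v_j\|^2}.$$

Then $Kv=\mu$. For any $w$, convexity of the square gives

$$\|E_i(Kw)_i\|^2\le\|E_i\mu_i\|^2\sum_j\frac{\pi_{ij}}{r_i}\frac{\|w_j\|^2}{\|v_j\|^2}\le\gamma^2\sum_j\pi_{ij}\frac{\|w_j\|^2}{\|v_j\|^2}.$$

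Summing over $i$ yields $\|EKw\|^2\le\gamma^2\|w\|^2$. •

### 3.2 Rescaling the hidden vector

For the centralized pair $(v,\mu)$ such a plan may not exist, because $\mu$ can be concentrated far from the bulk of $v$. We will rescale $v$. The next lemma supplies the estimate needed in the dual problem.

**Lemma 3.2.** Let $R\ge2$, and let $\phi\ge0$ satisfy $\phi_1>0$ everywhere. There are numbers $f_j>0$ such that

$$\phi(j)f_j^2\le1\le\phi_R(j)f_j^2\quad\text{for all }j,\tag{4}$$

$$\phi(i)(f_i-f_j)^2\le\beta_{R-2}^2\,\phi_R(j)f_j^2\quad\text{for all adjacent }i,j.\tag{5}$$

**Proof:** Define $f_j$ by the geometric mean

$$f_j^{-2}=\Big(\prod_{r=1}^{R-1}\phi_r(j)\Big)^{1/(R-1)}.$$

Since $\phi=\phi_0\le\phi_1\le\dots\le\phi_R$, (4) holds.

Let $i,j$ be adjacent. Inequality (5) is trivial if $\phi(i)=0$, so assume $\phi(i)>0$. We have $\phi_{r-1}(i)\le\phi_r(j)\le\phi_{r+1}(i)$. The product

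$$(f_i/f_j)^{2(R-1)}=\prod_{r=1}^{R-1}\frac{\phi_r(j)}{\phi_r(i)}$$

can therefore be bounded by telescoping in both directions:

$$\frac{\phi(i)}{\phi_R(j)}\le\frac{\phi_0(i)}{\phi_{R-1}(i)}\le(f_i/f_j)^{2(R-1)}\le\frac{\phi_{R-1}(j)}{\phi_1(i)}\le\frac{\phi_R(j)}{\phi(i)}.$$

Write $\phi(i)=t^{2(R-1)}\phi_R(j)$ with $t\in(0,1]$. Then $t\le f_i/f_j\le1/t$, so $|f_i-f_j|\le(1/t-1)f_j$. Hence

$$\phi(i)(f_i-f_j)^2\le\big(t^{R-2}(1-t)\big)^2\phi_R(j)f_j^2,$$

which gives (5). •

**Lemma 3.3.** Let $R\ge2$, let $v_j\neq0$ for all $j$, and let $\|E\mu\|<\sigma\|v\|$. Let $C_{ij}$ be any matrices that vanish unless $i,j$ are adjacent. Suppose that all row and column sums of $a_{ij}=\|E_iC_{ij}\|$ are at most $a$. Then there are numbers $f_j>0$ such that the vectors

$$\tilde v_j=f_jv_j,\qquad\tilde\mu_i=f_i\mu_i+\sum\nolimits_j(f_j-f_i)C_{ij}v_j\tag{6}$$

satisfy the hypotheses of Lemma 3.1 with $\gamma=\sigma+a\beta_{R-2}$.

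**Proof:** Put $\beta=\beta_{R-2}$ and $m_j=\|v_j\|^2$. Consider the cone of arrays $\pi\ge0$ indexed by the pairs with $d(i,j)\le R$. For such an array define

$$f_j=\Big(\frac1{m_j}\sum_i\pi_{ij}\Big)^{1/2},\qquad r_i=\sum_j\pi_{ij},$$

$$Q_i=\frac1\sigma f_i^2\|E_i\mu_i\|^2+\frac1\beta\sum_ja_{ij}m_j(f_i-f_j)^2.$$

Each $f_j^2$ is linear in $\pi$, and $(\sqrt s-\sqrt{s'})^2$ is convex in $(s,s')$. Hence each $Q_i$ is a continuous convex function of $\pi$.

**Claim I:** Some $\pi$ satisfies $Q_i<\gamma r_i$ for all $i$.

**Proof of Claim I:** We use the alternative of Fan et al. (1957). If finitely many real convex functions on a convex set are nowhere all negative, then some nontrivial nonnegative combination of them is nonnegative on the whole set. So if the claim fails, there is a nonzero $\phi\ge0$ with $\sum_i\phi(i)Q_i\ge\gamma\sum_i\phi(i)r_i$ for all $\pi$.

Given any $f\ge0$, place the whole mass $m_jf_j^2$ of column $j$ on an agent that maximizes $\phi$ within $R$ hops of $j$. This shows that

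$$\sum_i\phi(i)Q_i\ge\gamma S,\qquad S:=\sum_j\phi_R(j)m_jf_j^2,\qquad\text{for all }f\ge0.\tag{7}$$

Suppose first that $\phi_1$ vanishes somewhere. Since the graph is connected, some agent $j$ is at distance exactly two from the support of $\phi$. Let $f$ be the indicator of $j$. The left side of (7) is then zero, while $S>0$ because $R\ge2$. This is a contradiction.

Otherwise, take $f$ from Lemma 3.2. By (4), $S\ge\|v\|^2$. By (4), (5) and the bound on the column sums,

$$\sum_i\phi(i)Q_i\le\frac{\|E\mu\|^2}\sigma+a\beta S<\sigma\|v\|^2+a\beta S\le\gamma S.$$

This also contradicts (7). •

The inequalities of Claim I are strict. We may therefore increase all entries of $\pi$ slightly, so that all $f_j$ and $r_i$ are positive. By construction, $\sum_i\pi_{ij}=\|\tilde v_j\|^2$. The Cauchy–Schwarz inequality and the bound on the row sums give

$$\|E_i\tilde\mu_i\|^2\le\Big(f_i\|E_i\mu_i\|+\sum_ja_{ij}\sqrt{m_j}\,|f_j-f_i|\Big)^2\le\Big(\sigma+\beta\sum_ja_{ij}\Big)Q_i\le\gamma^2r_i.$$

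This proves the lemma. •

### 3.3 Overall approach

**Theorem 3.1.** Suppose that Assumption 2.1 holds, $E$ is block diagonal and $R\ge2$. Then

$$\gamma_R\le\gamma^*+a\beta_{R-2}.$$

More precisely, for each $\epsilon>0$ there is a gain of range $R$ and cost at most $\gamma^*+a\beta_{R-2}+\epsilon$ that maintains controllability and protects all entries. It has at most $2N-1$ nonzero off-diagonal blocks, each of rank one.

**Proof:** Put $\sigma=\gamma^*+\epsilon/2$, and take a hidden triple with $\|E\mu\|<\sigma\|v\|$.

*Step 1.* We arrange that $z\ne0$ and that $v$ has no zero entry. Write $v=(x,u)$ and $\hat u=u+\mu^u$. Then $(x,\hat u)$ lies in the kernel of $[zI-A,-B]$. By controllability, this matrix has full row rank for every $z$, so the orthogonal projector onto its kernel is continuous in $z$.

Controllability also implies that no row of $(zI-A)^{-1}B$ vanishes identically. Hence, for all but finitely many real $z'$, no state entry vanishes identically on the kernel at $z'$. Choose such a $z'\ne0$ close to $z$. In its kernel, choose $(x',\hat u')$ close to $(x,\hat u)$ such that $x'$ has no zero entry. Choose $u'$ close to $u$ with no zero entry. Replace $\mu$ by

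$$\big(\hat u'-u',\ \mu^y-G'(x'-x)-H'(\hat u'-\hat u)\big).$$

The new triple is hidden. It still satisfies $\|E\mu\|<\sigma\|v\|$ if the changes are small enough.

*Step 2.* Let $D_i(z)$ and $F_i$ be the diagonal blocks of $D(z)$ and $F$ belonging to agent $i$. By (3), $F_iC_{ij}v_j=(A_{ij}x_j,0)$ for $j\neq i$. Under Assumption 2.1, the equation $D(z)v+F\mu=0$ therefore reads

$$D_i(z)v_i+F_i\Big(\mu_i-\sum\nolimits_jC_{ij}v_j\Big)=0,\qquad i\in V.\tag{8}$$

Substituting (6) multiplies the $i$-th equation of (8) by $f_i$. So $(z,\tilde v,\tilde\mu)$ is hidden. Lemmas 3.3 and 3.1 give a gain $K$ of range $R$ with $K\tilde v=\tilde\mu$, with $\|EK\|\le\sigma+a\beta_{R-2}$, and with the stated blocks. Since $\tilde v$ has no zero entry, all entries are protected.

*Step 3.* Write $\tilde v_i=(\tilde x_i,\tilde u_i)$, and add to each $K_{ii}$ the matrix

$$\delta\begin{bmatrix}-\tilde u_i\tilde x_i^T/\|\tilde x_i\|^2&I\\0&0\end{bmatrix}.$$

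This leaves $K\tilde v$ unchanged and replaces $I+K_{SI}$ by $(1+\delta)I+K_{SI}$. For all small $\delta>0$, the latter matrix is invertible and the cost grows by at most $\epsilon/2$. The perturbed system is then controllable. •

**Remark 3.1.** Steps 1 and 3 use neither Assumption 2.1 nor the block structure of $E$. Combined with $K=\mu v^T/\|v\|^2$, they show that unrestricted gains protect all entries and maintain controllability at a cost arbitrarily close to $\gamma^*$. A single null vector thus suffices for any set of targets. Its entries may have very different sizes, which the privacy notion does not penalize. Given that vector, the local gain is obtained from the convex feasibility problem in Claim I.

For the output disutility, $E_iC_{ij}=[\Pi_iH_i',\Pi_i]C_{ij}=0$, so $a=0$. This gives the following.

**Corollary 3.1.** Under Assumption 2.1 and for $E=[H,\Pi]$, we have $\gamma_2\le\gamma^*$.

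The lemmas also bound the structured distance to rank deficiency of a general matrix.

**Corollary 3.2.** Let $M$ be a real block matrix of range one on a connected graph. Suppose that the norms of its off-diagonal blocks have row and column sums at most $a$. For each $R\ge2$ there is a matrix $K$ of range $R$ such that $M+K$ has a nontrivial kernel and

$$\|K\|\le\min_{\|v\|=1}\|Mv\|+a\beta_{R-2}.$$

**Proof:** Let $\sigma$ exceed the minimum. Choose $v$ with no zero block and $\|Mv\|<\sigma\|v\|$. Apply Lemmas 3.3 and 3.1 with $E=I$, $\mu=-Mv$ and $C_{ij}=-M_{ij}$ for $j\ne i$. Then $\tilde\mu=-M\tilde v$, so $(M+K)\tilde v=0$. Let $\sigma$ decrease to the minimum and take a limit point of the matrices $K$. •

On a path, cutting $v$ down to $R$ consecutive agents gives a penalty of $2\bar a\sin(\pi/(2R+2))$, where $\bar a\ge a$ is the sum of the largest subdiagonal and superdiagonal norms (Chandler-Wilde et al., 2024). The penalty in Corollary 3.2 is asymptotically smaller by a factor of at least $\pi e$, and it holds on every graph.

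### 3.4 An exact solution for fixed $z$

If only the rank condition at a given real $z$ is required, the loss vanishes once $R$ is comparable to a condition number. Let the columns of $U_i$ be an orthonormal basis of

$$\{(x_i,u_i):(zI-A_{ii})x_i\in\operatorname{Im}B_i\}.$$

Put $U=\mathrm{diag}(U_i)$, $M=-F^\dagger D(z)U$ and $\sigma=\min_{\|c\|=1}\|Mc\|$.

**Proposition 3.1.** Suppose that Assumption 2.1 holds and $\sigma>0$. The least norm $\|K\|$ of a gain that creates a zero at the real point $z$ is $\sigma$. It is attained at range $R$ for every odd $R\ge\pi\|M\|/(2\sigma)$.

**Proof:** We have $\operatorname{Im}F=\operatorname{Im}B\times\operatorname{Im}\Pi$. Hence $D(z)v+F\mu=0$ is solvable for $\mu$ exactly when $v=Uc$ for some $c$, and its least-norm solution is $Mc$. So every gain that creates a zero at $z$ has norm at least $\sigma$.

The function

$$g(s)=\sigma\sin\Big(R\arcsin\Big(\frac s\sigma\sin\frac\pi{2R}\Big)\Big)$$

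is a scaled Chebyshev polynomial, odd and of degree $R$. It satisfies $g(\sigma)=\sigma$ and $|g|\le\sigma$ on $[0,\|M\|]$. Write $g(s)=s\,p(s^2)$ and set $K=Mp(M^TM)U^T$. Since $M$ has range one, $K$ has range $R$. The singular value decomposition of $M$ gives $\|K\|=\sigma$. A right singular vector $c$ for $\sigma$ satisfies $KUc=Mc$, so $(D(z)+FK)Uc=0$. •

## 4 A matching lower bound

In this section $E=I$. We show that Theorem 3.1 cannot be improved by more than two hops, even if static gains are replaced by a much larger class.

### 4.1 Causal mechanisms

**Definition 4.1.** A *causal mechanism of range $R$* is a deterministic map $w\mapsto\mu$ of sequences such that $\mu_i(k)$ depends only on $k$ and on $w_j(0),\dots,w_j(k)$ with $d(i,j)\le R$. It has *incremental gain at most $\gamma$* if

$$\sum_{k=0}^T\|\mu(k)-\mu'(k)\|^2\le\gamma^2\sum_{k=0}^T\|w(k)-w'(k)\|^2$$

for all $T$ and all sequences $w,w'$ with images $\mu,\mu'$.

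A static gain $K$ has incremental gain $\|K\|$. Nonlinear maps, time-varying maps and filters are also covered.

**Lemma 4.1.** For such a mechanism and every $\phi\ge0$,

$$\sum_{k=0}^T\sum_i\phi(i)\|\mu_i(k)-\mu_i'(k)\|^2\le\gamma^2\sum_{k=0}^T\sum_j\phi_R(j)\|w_j(k)-w_j'(k)\|^2.$$

**Proof:** First let $\phi$ be the indicator of a set. Let $w''$ equal $w'$ within $R$ hops of that set and equal $w$ elsewhere. Its image equals $\mu'$ on the set, so the gain inequality for $w,w''$ proves the claim. For general $\phi$, apply this to the set $\{\phi>t\}$, whose $R$-neighborhood is $\{\phi_R>t\}$, and integrate over $t>0$. •

### 4.2 A path network

Take $N\ge2$ scalar agents on a path and a parameter $h\ge2$. The unperturbed network is

$$x_i(k+1)=x_{i-1}(k)+hu_i(k),\qquad y(k)=h\big(u_1(k),\dots,u_N(k),x_N(k)\big),\tag{9}$$

where $x_0\equiv0$ and $\Pi=I$. Agent $i$ owns the output $hu_i$, and agent $N$ also owns $hx_N$. The network is controllable and satisfies Assumption 2.1, with $a=\sqrt{1+h^{-2}}$.

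**Theorem 4.1.** Let $R\ge1$ and $0\le\gamma<\beta_R$. There is an $h_0$ such that the following hold for network (9), for all $h\ge h_0$ and $N\ge2$.

(i) $\gamma^*\le\pi/N$.

(ii) There is a $T_0$ such that, under every causal mechanism of range $R$ and incremental gain at most $\gamma$, the outputs $y(0),\dots,y(T)$ determine $x(0)$ and $u(0),\dots,u(T)$ for every $T\ge T_0$.

The proof uses exponential weights, in the manner of Combes and Thomas (1973). One weight forces a hidden trajectory to grow, and the opposite weight forces it to stay bounded.

**Proof:** We first prove (i). Take $z=1$, $x_i=\sin(\pi i/N)$, $u_i=(x_i-x_{i-1})/h$ and $\mu^u=0$. Perturb the output $hu_i$ by $-(x_i-x_{i-1})$. Since $x_N=0$, this is a hidden triple, and

$$\|\mu\|=2\sin\frac{\pi}{2N}\,\|x\|\le\frac\pi N\|v\|.$$

We next prove (ii). Put

$$\theta=\frac{R+1}R,\qquad\alpha=\frac1\theta,\qquad\eta_0=\gamma\theta^R,\qquad\eta=\frac{\eta_0}{1-\eta_0/h}.$$

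The condition $\gamma<\beta_R$ says that $\eta_0<1/(R+1)$. Choose $h_0\ge2$ so that $\eta<1/(R+1)$ for $h\ge h_0$. Then $\alpha+\eta<1<\theta-\eta$.

Take two trajectories with the same outputs on $[0,T]$. From now on $x,u,w,\mu$ denote their differences. Write $\mu^y=(\nu_1,\dots,\nu_{N+1})$, where $\nu_{N+1}$ belongs to agent $N$. For $k\le T$, equality of the outputs gives

$$u_i=-\mu_i^u-\nu_i/h,\qquad x_N=-\nu_{N+1}/h,\qquad x_i(k+1)=x_{i-1}(k)-\nu_i(k).\tag{10}$$

For a signal $\xi$ partitioned by agent and for $\rho\in\{\alpha,\theta\}$, let

$$|\xi|_{\rho,t}^2=\sum_{k=0}^t\sum_{i=1}^N\rho^{2i}\|\xi_i(k)\|^2.$$

*Step 1.* Fix $\rho$ and $t\le T$, and omit the subscripts. Lemma 4.1 with $\phi(i)=\rho^{2i}$ gives $|\mu|\le\eta_0|w|$. By (10),

$$|w|\le\big(|x|^2+|\mu^u|^2\big)^{1/2}+|\mu|/h.$$

Combining the two inequalities,

$$|\mu^u|^2+|\mu^y|^2\le\eta^2\big(|x|^2+|\mu^u|^2\big).\tag{11}$$

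Since $\eta<1$, it follows that $|\mu^y|\le\eta|x|$.

*Step 2.* With the weight $\alpha$, the shift $x_i\mapsto x_{i-1}$ has norm at most $\alpha$. So (10) gives

$$|x|_{\alpha,t+1}\le|x|_{\alpha,0}+(\alpha+\eta)|x|_{\alpha,t}.$$

By induction,

$$|x|_{\alpha,T+1}\le\frac{|x|_{\alpha,0}}{1-\alpha-\eta}.\tag{12}$$

*Step 3.* By (10), the following identity holds in $\mathbb R^{N+1}$:

$$\big(0,x_1(k),\dots,x_N(k)\big)=\big(x(k+1),0\big)+\big(\nu_1(k),\dots,\nu_N(k),-\nu_{N+1}(k)/h\big).$$

Give coordinate $i$ the weight $\theta^{2i}$, and take norms over $k\le t$. Since $\theta\le2\le h$, we obtain

$$\theta|x|_{\theta,t}\le|x|_{\theta,t+1}+|\mu^y|_{\theta,t}.$$

Step 1 then yields

$$|x|_{\theta,T+1}\ge(\theta-\eta)^{T+1}|x|_{\theta,0}.\tag{13}$$

*Step 4.* The two norms satisfy $|x|_{\alpha,t}\le|x|_{\theta,t}\le\theta^{2N}|x|_{\alpha,t}$. Choose $T_0$ with

$$(\theta-\eta)^{T_0+1}>\frac{\theta^{2N}}{1-\alpha-\eta}.$$

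For $T\ge T_0$, (12) and (13) force $x(0)=0$. Then on $[0,T]$ we have $x=0$ by (12), $\mu=0$ by (11), and $u=0$ by (10). •

Letting $N,h\to\infty$ and $\gamma\uparrow\beta_R$, and using Theorem 3.1, we obtain the price of local communication.

**Corollary 4.1.** Let $E=I$ and $R\ge2$. Let $P_R$ be the supremum of $(\gamma_R-\gamma^*)/a$ over all controllable networks on connected graphs that satisfy Assumption 2.1 and have $a>0$. Then

$$\frac{R^R}{(R+1)^{R+1}}\le P_R\le\frac{(R-2)^{R-2}}{(R-1)^{R-1}},\qquad\text{and hence}\qquad\lim_{R\to\infty}RP_R=\frac1e.$$

The same bounds hold if $\gamma_R$ is replaced by the infimal incremental gain of a causal mechanism of range $R$ that protects at least one entry.

**Remark 4.1.** Up to two hops, the path is thus the worst graph, and static linear gains are as good in the worst case as arbitrary causal mechanisms. The number $\beta_R$ is also the classical oscillation threshold for difference equations with delay $R$ (Erbe and Zhang, 1989). Here the range plays the role of a delay in space.

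## 5 Necessity of the assumptions

This section shows that Theorem 3.1 needs both parts of Assumption 2.1, as well as the restriction to real zeros in (2). We use the output disutility, for which the theorem predicts no loss.

**Theorem 5.1.** Let $E=[H,\Pi]$, $R\ge1$ and $0<\epsilon<1/2$. There are three controllable networks on paths, each with the following properties.

(a) An unrestricted gain of cost at most $\epsilon$ maintains controllability and protects $x_1(0)$.

(b) No gain of range $R$ and cost at most $1/2$ protects any entry.

The first network violates only Assumption 2.1(i), and the second violates only Assumption 2.1(ii). Both have $\gamma^*<\epsilon$. The third satisfies Assumption 2.1, and its gain in (a) creates zeros at $\pm\mathrm i$.

**Proof:** In all three networks each agent has one scalar input. The release consists of the signals $hu_i$ for all $i$, a vector $hPx$, and one or two *marked* signals. A marked signal is a single state entry of an end agent, taken from that agent's output. Only $h$ varies, and we show that (b) holds for all large $h$. We write $x^+$ for the next state.

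*A common limit argument.* Put $\Delta=[H,\Pi]K$. The released output is $([G,H]+\Delta)w$. If $\|\Delta\|\le1/2<h$, its feedthrough matrix has full column rank, so zero output forces $u=Jx$ for a fixed matrix $J$. Substitute $u=Jx$ into the system. If the resulting autonomous system is observable, the outputs over a long enough horizon determine $x(0)$ and $u$. Otherwise the Hautus test gives $z\in\mathbb C$ and a complex unit vector $v$ with $(D(z)+FK)v=0$.

Suppose that (b) fails along a sequence $h\to\infty$, and take such $z_h,v_h,\Delta_h$. Then $\|[G,H]v_h\|=\|\Delta_hv_h\|\le1/2$. Along a subsequence, $\Delta_h$ converges, $z_h$ converges in $\mathbb C\cup\{\infty\}$, and

$$v_h\to(x,0),\qquad\|x\|=1,\qquad Px=0.$$

The row of $\Delta_h$ that belongs to a marked signal is real and has norm at most $1/2$. It is supported within $R$ hops of the signal's owner. Let $x_{\rm mark}$ be the marked entry of $x$, and let $x_{\rm near}$ be the part of $x$ within those hops. In the limit,

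$$|\operatorname{Re}(c\,x_{\rm mark})|\le\tfrac12\|\operatorname{Re}(c\,x_{\rm near})\|\qquad\text{for all }c\in\mathbb C.\tag{14}$$

In each network, $c=1/x_{\rm mark}$ will contradict (14).

*Unmatched coupling.* Let $x_1^+=u_1$ and $x_i^+=\lambda_ix_{i-1}$ for $2\le i\le N$. Take $\lambda_i=1/2$ for $i\le R+1$, and $\lambda_i=2$ otherwise. Agent $N$ has a second state with $\xi^+=x_N$. The inputs $u_2,\dots,u_N$ do not act on the state. Mark $x_1$, put $Px=x_N-\xi$, and take $\Pi=I$.

At $z=1$, take $u=0$, $\mu_1^u=1$, $x_1=1$, $x_i=\lambda_2\cdots\lambda_i$ and $\xi=x_N$. Let $\mu^y$ cancel all outputs. This hidden triple has $\|E\mu\|=\|[G,H]v\|=1$ and $\|v\|\ge2^{N-1-2R}$. Fix $N$ so large that this gives $\gamma^*<\epsilon$. Then (a) follows from Remark 3.1.

No gain alters the equations $zx_i=\lambda_ix_{i-1}$ and $z\xi=x_N$. If $z_h\to\infty$, the limit $x$ is supported on agent $1$, which contradicts (14). If $z_h\to z\in\mathbb C$, then $\xi\ne0$, since otherwise $x=0$. So $Px=0$ forces $z=1$. Then $x_i=2^{1-i}x_1\ne0$ for $i\le R+1$, and (14) gives $1\le1/\sqrt3$.

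*A request that mixes agents.* Let $N=R+2$, $x_i^+=u_i$ and $y_i'=(x_i,u_i)$. Let $\Pi$ form the release with $x_1$ marked and

$$Px=(x_2,\dots,x_{N-1},\,x_1-\epsilon x_N).$$

The kernel of $P$ is spanned by $(\epsilon,0,\dots,0,1)$. With $z=0$, $u=\mu^u=0$ and all outputs cancelled, this vector shows that $\gamma^*<\epsilon$. So (a) holds. In the limit argument, $x$ is a multiple of the same vector. Since $d(1,N)>R$, (14) gives $1\le1/2$.

*Complex zeros.* Let $N=R+2$ and $\Pi=I$. The interior agents obey $x_i^+=u_i$, and their states are entries of $Px$. Each end agent has three states, with

$$\xi_1^+=\xi_2/\epsilon,\qquad\xi_2^+=\epsilon\xi_3,\qquad\xi_3^+=u.$$

Its state $\xi_2$ is marked, and $\xi_1+\xi_3$ is an entry of $Px$. There is no physical coupling, so Assumption 2.1 holds.

For (a), let each end agent apply $\mu^u=-\xi_2/\epsilon$ and subtract $h\mu^u$ from the output that reports its input. This contributes nothing to $\Delta$. Let agent $1$ add $-\epsilon\xi_1^{(N)}$ to its marked signal, and let agent $N$ add $\epsilon\xi_1^{(1)}$ to its own. Then $\|\Delta\|=\epsilon$ and $K_{SI}=0$. The vector with

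$$\xi^{(1)}=(1,\mathrm i\epsilon,-1),\qquad\xi^{(N)}=\mathrm i\,\xi^{(1)}$$

and all other entries zero lies in the kernel of $D(\mathrm i)+FK$. The sum of its real and imaginary parts starts a real trajectory with zero output and with $\xi^{(1)}(0)=(1,\epsilon,-1)$. This proves (a).

In the limit argument, the interior states vanish, and some end agent has $\xi\neq0$ with $\xi_3=-\xi_1$. No gain alters its first two state equations. If $z_h\to\infty$, they give $\xi_1=\xi_2=0$, hence $\xi=0$, which is impossible. So $z_h\to z\in\mathbb C$ and $\xi=\xi_1(1,\epsilon z,z^2)$, which forces $z=\pm\mathrm i$. Then $\operatorname{Re}(\xi/\xi_2)=(0,1,0)$, and (14) gives $1\le1/2$. •

**Remark 5.1.** For the third network with $R\ge2$, Theorem 3.1 gives $\gamma^*\ge\gamma_R\ge1/2$. Hence, even with unrestricted communication, designs based on a real null vector can miss the optimum of $\mathbb P_2$ by an unbounded factor. In that network, the saving is available only through cooperation between distant agents.

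## 6 Conclusions

For matched couplings and agent-wise requests, a perturbation that creates a real zero can be replaced by one of range $R\geq2$ on any connected graph. The replacement protects all entries, maintains controllability and uses a linear number of links. Its worst-case extra spectral norm is $(1+o(1))a/(eR)$, and no deterministic causal mechanism improves the constant. For the output disutility, two hops suffice under the same hypotheses, and none of the three restrictions can be dropped. We have not determined the exact value of $P_R$ between $\beta_R$ and $\beta_{R-2}$, nor the price of hiding a subspace of prescribed dimension greater than one.
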